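# Deriving minimax evidence-discounting models for two-choice tasks with uncertain hazard rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normative models of decisions in changing environments assume a known law for the switches of the correct choice. We weaken this assumption for tasks with two alternatives. The observer knows the mean hazard and a bound, in convex order, on its variability. The hazard may otherwise depend on the whole past, including past evidence. In discrete time, with mean hazards at most 1/2 and mutually absolutely continuous evidence distributions, we prove that every such class contains a least informative environment. Its ideal observer, a single accumulator with nonlinear discounting, is exactly minimax at every interrogation time and for every weighting of the two errors. When only the mean hazard is known, the minimax error equals the Bayes risk of a sequential test run backward in time. It is at most twice the ideal observer's error in the Markov environment, and the factor two is sharp. For drift-diffusion evidence in continuous time, with a bounded hazard and further switches at a known mean rate, we use Chapman–Kolmogorov equations to determine which discounting functions can be minimax in the long run. The normative and bounded accumulator models can, while linear and cubic discounting without bounds cannot.

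## 1 Introduction

An animal whose surroundings change must decide how long to trust what it has seen. When the correct one of two choices switches as a Markov process with known hazard rate $h$, the answer is the filter of Wonham (1964). The observer adds new evidence to a log-likelihood ratio (LLR), $y$, and discounts it at rate $2h\sinh y$ (Glaze et al., 2015; Veliz-Cuba et al., 2016). Barendregt et al. (2019) placed this model in a larger family, with a general discounting function and reflecting bounds. Using differential Chapman–Kolmogorov (CK) equations, they found that tuned linear, cubic and bounded accumulators all come close to normative accuracy.

Such comparisons take the Markov environment as given. However, volatility itself fluctuates (Behrens et al., 2007). Changes can also depend on what the observer has seen, as when a reversal is triggered by good performance. An observer can place a prior on the hazard, but must then update a much larger belief state (Radillo et al., 2017). What should an observer do who cannot model the hazard's dynamics? Which of the simple discounting models are then optimal?

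Here we answer these questions for two alternatives, judging an observer by their worst performance over a class of environments. The class restricts only the distribution of the hazard, given the current state, at each time. Although it can contain environments with arbitrarily long memory, one accumulator is exactly optimal among all observers in discrete time (Theorem 1). The widest class links dynamic decisions to free-response decisions in a static environment, and uncertainty about the hazard at most doubles the error (Theorem 2). For drift-diffusion evidence we identify the discounting functions that arise in the long run (Theorem 3).

Our approach builds on robust hypothesis testing. Huber (1965) and Huber and Strassen (1973) found least favorable distributions for testing between two fixed hypotheses, and we borrow their device of minimizing a convex divergence. Here the hypothesis itself moves, and we show that least favorable choices at successive steps combine into one environment. For a single change, Page's cumulative sum rule is exactly minimax for detection delay (Moustakides, 1986). Ritov (1990) explained this by letting the change time depend on past observations, an idea we also use.

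For repeated changes, Khasminskii and Zeitouni (1996) found the Bayes error when Markov switches are rare. Marano and Sayed (2020) analyzed an LLR with two barriers, and Pambukyan and Nersisyan (2026) bounded the error of sliding windows under general stationary switching. Cohen (2020) treated uncertain transition probabilities by propagating a penalty function over beliefs. These works do not give the minimax error or observer for the classes studied here.

## 2 Decision-making with an uncertain hazard rate

### 2.1 Describing classes of environments

At steps $n=1,2,\dots$ the environment is in state $x_n\in\{+,-\}$ and produces an observation $\xi_n$ in a standard Borel space. Both values of $x_1$ are equally likely. The nominal laws of $\xi_n$ in the two states, $P_{n,\pm}$, are mutually absolutely continuous, and we write
$$\lambda_n=\log\frac{dP_{n,+}}{dP_{n,-}}(\xi_n).$$
Let $\mathcal F_n$ contain the states, observations and any hidden variables up to step $n$. The hazard is the random variable
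$$h_n=\mathrm P(x_{n+1}\ne x_n\mid\mathcal F_n).$$

We say that a random variable $X$ is *dominated* by a distribution $G$ if $\mathrm E\,\phi(X)\le\int\phi\,dG$ for all convex $\phi$. Thus $X$ has the same mean as $G$ and is no more variable. Fix distributions $G_n$ on $[0,1]$ with means $\bar h_n\le1/2$. The class $\mathcal C$ consists of all environments that satisfy the following conditions for each $n$ and $s=\pm$.

* **(H)** Given $x_n=s$, the hazard $h_n$ is dominated by $G_n$.
* **(E)** Given $\mathcal F_{n-1}$ and $x_n=s$, the law of $\xi_n$ is absolutely continuous with respect to $P_{n,s}$, and $s\lambda_n$ is stochastically at least as large as under $P_{n,s}$.

Condition (H) implies $\mathrm P(x_n=+)=1/2$. If each $G_n$ is a point mass, switching is Markov. If $G_n$ is concentrated on two values, (H) says that the hazard lies between them and has a given mean. If these values are 0 and 1, only the mean is restricted.

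Condition (E) holds when the evidence follows its nominal law. It also allows the evidence to be unpredictably stronger, as in robust change detection (Unnikrishnan et al., 2011).

### 2.2 Evaluating choices and confidence

An observer interrogated at step $n$ gives a response $d$ based on $\xi_1,\dots,\xi_n$ and private randomness. In an environment $\mathcal E$, let $\alpha_\pm=\mathrm P(d\ne x_n\mid x_n=\pm)$ and
$$e_\theta(d,\mathcal E)=\theta\alpha_++(1-\theta)\alpha_-,\qquad \theta=\frac1{1+e^u}\in(0,1).\tag{1}$$
We use $\theta$ and $u$ interchangeably, since an observer who knows the true LLR minimizes Eq. (1) by comparing it with $u$. Response accuracy is $1-e_{1/2}$. An observer is *minimax* if they minimize $\sup_{\mathcal E\in\mathcal C}e_\theta(d,\mathcal E)$.

These errors also measure confidence. A reported probability $p$ defines one response for each $\theta$, namely $+$ when $p>1-\theta$. Its expected Brier and logarithmic scores are positive mixtures of the resulting errors $e_\theta$ (Schervish, 1989).

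The *risk function* of a set of data is the least value of Eq. (1), as a function of $\theta$. With no data it is $g(\theta)=\min(\theta,1-\theta)$. We use the following theorem of Blackwell (1953). If data $X$ have a risk function no larger than that of $Y$, then some randomized function of $X$ has the same conditional laws as $Y$ in both states. In particular, a risk function $R$ determines the set $\mathcal A(R)$ of attainable pairs $(\alpha_+,\alpha_-)$.

## 3 Minimax evidence accumulation

How much harm can one round of switching do? A switch spoils a correct response and repairs a wrong one. If a response formed at step $n$ is used to guess $x_{n+1}$, its errors therefore become
$$\alpha_\pm+\bar h_n-\sum_{s=\pm}\mathrm E\big[h_n\mathbf 1\{d\ne s\}\mid x_n=s\big].\tag{2}$$
Both errors change by the same amount. The environment does the most harm, for every $\theta$, by switching as rarely as possible when the response is wrong.

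Condition (H) limits how rare this can be. For a distribution $G$ with quantile function $G^{-1}$, define the convex function
$$\Psi(a)=\int_0^aG^{-1}(v)\,dv.$$
If $X$ is dominated by $G$ and $I$ is an indicator, then
$$\mathrm E[XI]\ge\Psi(\mathrm EI).\tag{3}$$
Indeed, $XI\ge cI-(c-X)_+$ for every $c$, and $\Psi(a)=\sup_c\{ca-\int(c-v)_+\,dG(v)\}$.

This suggests two operations on risk functions, one for switching and one for observing:
$$(\mathcal S_nR)(\theta)=\min_{\alpha\in\mathcal A(R)}\big\{\theta\alpha_++(1-\theta)\alpha_-+\bar h_n-\Psi_n(\alpha_+)-\Psi_n(\alpha_-)\big\},\tag{4}$$
$$(\mathcal P_nR)(\theta)=\mathrm E\,R(\theta').$$
Here $\theta'$ is the posterior obtained from the prior $\theta$ after one observation with laws $P_{n,\pm}$.

**Theorem 1.** *For every class $\mathcal C$ of Section 2.1 there are an environment $\mathcal E^*\in\mathcal C$ and functions $\psi_n:\mathbb R\to\mathbb R$ with the following property. Let*
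$$y_1=\lambda_1,\qquad y_{n+1}=\psi_n(y_n)+\lambda_{n+1},\tag{5}$$
*and let $d^*$ respond $+$ exactly when $y_n>u$. Then, for every $n$ and $\theta$, every $\mathcal E\in\mathcal C$ and every observer $d$,*
$$e_\theta(d^*,\mathcal E)\le e_\theta(d^*,\mathcal E^*)\le e_\theta(d,\mathcal E^*).\tag{6}$$
*Every minimax response agrees with $d^*$ almost surely on $\{y_n\ne u\}$. The minimax error $R_n(\theta)$ satisfies*
$$R_1=\mathcal P_1g,\qquad R_{n+1}=\mathcal P_{n+1}\mathcal S_nR_n.\tag{7}$$

The proof is in Appendix A, where $\psi_n$ is obtained from a convex quadratic minimization. Neither $\mathcal E^*$ nor the accumulator depends on $\theta$ or on the interrogation time. Integrating Eq. (6) over $\theta$ therefore shows that the confidence report $1/(1+e^{-y_n})$ is minimax for the Brier and logarithmic scores.

In $\mathcal E^*$ the variable $y_n$ is the true LLR. This environment assigns its highest hazards to the moments at which the discounted belief most strongly favors the current state.

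## 4 Comparing dynamic decisions with free-response decisions

Among distributions on $[0,1]$ with a given mean, the point mass gives the smallest class and the Bernoulli distribution gives the largest. Write $R_n^M$ and $R_n^W$ for the corresponding minimax errors. The first is the error of the usual ideal observer in a Markov environment. For the second, Eq. (4) reduces to
$$\mathcal S_nR=\min(g,\;R+\bar h_n).\tag{8}$$
This is the choice between stopping and paying for more data in a Bayesian sequential test (Wald and Wolfowitz, 1948; Arrow et al., 1949).

To state the connection, consider a *fixed* state $x$ with $\mathrm P(x=+)=\theta$. A subject receives independent samples from $P_{n,x},P_{n-1,x},\dots,P_{1,x}$, in that order. They stop after $\tau\ge1$ samples and give a response $\delta$.

**Theorem 2.** *Fix evidence laws and means $\bar h_k\le1/2$ as in Section 2.1.*

*(i) When only the mean hazards are known,*
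$$R_n^W(\theta)=\min_{\tau,\delta}\Big\{\mathrm P(\delta\ne x)+\mathrm E\sum_{k=n-\tau+1}^{n-1}\bar h_k\Big\}.\tag{9}$$
*In this case $\psi_k(y)=\min(b_k,\max(a_k,y))$ for some bounds $-\infty\le a_k\le0\le b_k\le\infty$.*

*(ii) For any distributions $G_k$ with these means, and all $n$ and $\theta$,*
$$R_n^M(\theta)\le R_n(\theta)\le R_n^W(\theta)\le2R_n^M(\theta).\tag{10}$$
*The constant 2 cannot be reduced, even for $\theta=1/2$ and time-independent parameters.*

The proof is in Appendix B. By Eq. (9), the hazard of the dynamic task acts exactly as the cost of time in the static task. A duality between reflecting and absorbing barriers is classical (Siegmund, 1976). Eq. (9) shows that the optimal values of the two decision problems also coincide.

Eq. (10) gives a general guarantee for the bounded accumulator. Its error in any environment of the widest class is at most twice the normative error in the Markov environment. This holds for continuous or pulsatile observations of any strength.

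## 5 Characterizing discounting functions using Chapman–Kolmogorov equations

We now turn to the drift-diffusion models of Barendregt et al. (2019). The evidence and belief obey
$$d\Lambda=m\,x_t\,dt+\sqrt{2m}\,dW_t,\qquad dy=d\Lambda+f(y)\,dt-dU_++dU_-.\tag{11}$$
Here $m>0$, and $W$ is a Wiener process in a filtration to which $x_t=\pm1$ is adapted. The terms $U_\pm$ reflect the belief at $\pm\beta$, where $0<\beta\le\infty$.

By an *accumulator* we mean a pair $(f,\beta)$ such that $f$ is odd and bounded on bounded sets, and $f(y)-Ky$ is nonincreasing for some $K$. This includes the normative, linear, cubic and bounded models. Eq. (11) then has a pathwise solution that preserves the order of initial values and is continuous in the initial value and the input. At jumps of $f$ it is understood as a differential inclusion (Cépa, 1998).

Fix a distribution $G$ with bounded support in $[0,\infty)$ and a rate $\nu\ge0$. In the class $\mathcal C(G,\nu)$, both initial states are equally likely and switches are of two kinds.

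* *Regular* switches have an intensity $h_t$ which, given either value of $x_t$, is dominated by $G$.
* *Irregular* switches occur at arbitrary stopping times. Their expected number out of each state, in any interval of length $t$, is $\nu t/2$.

We assume that the total mean rate $h=\Psi(1)+\nu$ is positive. An observer is *minimax in the long run* if they minimize the supremum over the class of $\limsup_{T\to\infty}T^{-1}\int_0^Te_\theta(t)\,dt$.

**Theorem 3.** *(i) For every class $\mathcal C(G,\nu)$ there are a bound $\beta$, finite exactly when $\nu>0$, and an increasing function $A$ from $(-\beta,\beta)$ onto $(0,1)$ such that*
$$mA'(y)=(1+e^y)\Phi(y),\qquad\Phi(y):=h-\Psi(A(y))-\Psi(A(-y))>0.\tag{12}$$
*Extend $A$ by 0 and 1, and define*
$$\eta(y)=G^{-1}(A(y)),\qquad f(y)=\eta(-y)(1+e^{-y})-\eta(y)(1+e^y),\tag{13}$$
$$R(\theta)=\theta A(u)+(1-\theta)A(-u).$$
*Let the accumulator $(f,\beta)$ respond $+$ when $y_t>u$. In every environment of the class,*
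$$\frac1T\int_0^Te_\theta(t)\,dt\le R(\theta)+\frac CT,\tag{14}$$
*where $C$ depends only on $m$, $G$ and $\nu$. In one environment of the class, every observer has $e_\theta(t)\ge R(\theta)$ for all $t$ and $\theta$. In particular, the long-run minimax accuracy is $1-A(0)$.*

*(ii) An accumulator $(f,\beta)$ responding with the sign of $y$ is minimax in the long run at $\theta=1/2$, for some class $\mathcal C(G,\nu)$, if and only if*
$$\varphi(y)=-\frac{f(y)}{1+e^y},\qquad0<y<\beta,\tag{15}$$
*agrees almost everywhere with a bounded, nonnegative, nondecreasing function, which is not identically zero if $\beta=\infty$.*

The proof is in Appendices C–F. For a general environment the CK equations do not close, because the switching fluxes are unknown. However, for the discounting function in Eq. (13), the weighted error satisfies a closed scalar inequality as a function of the threshold $u$. A maximum principle then gives Eq. (14).

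The following examples come directly from Eq. (13).

| Knowledge of the hazard | Discounting for $y>0$ | Bounds |
|---|---|---|
| Constant, equal to $h$ | $-2h\sinh y$ | none |
| Constant $h_1$, plus irregular switches | $-2h_1\sinh y$ | finite |
| Between $h_1$ and $h_2$, with mean at the midpoint | $-2h_1\sinh y-(h_2-h_1)(1+e^y)\mathbf 1\{A(y)>\frac12\}$ | none |
| Mean $h$ only | $0$ | finite |

In contrast, $\varphi(y)\to0$ as $y\to\infty$ for every polynomial $f$. Thus linear and cubic accumulators without bounds are not minimax for any of these classes, however they are tuned.

The first and last examples have explicit errors. In the first, $\Phi\propto e^{-\mu\cosh y}$ with $\mu=2h/m$, so
$$A(0)=\frac12-\frac{e^{-\mu}}{2\mu\,[K_0(\mu)+K_1(\mu)]},$$
where $K_0$ and $K_1$ are modified Bessel functions. In the last, $\Phi=h$, and integrating Eq. (12) gives
$$\beta+\sinh\beta=\frac m{2h},\qquad A(0)=\frac hm\big(\beta+1-e^{-\beta}\big)=\min_{b\ge0}\Big\{\frac1{1+e^b}+h\,\frac bm\tanh\frac b2\Big\}.$$
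The expression in braces is the error rate plus $h$ times the mean decision time of the classical drift-diffusion model (Bogacz et al., 2006). This is the continuous counterpart of Eq. (9).

## 6 Conclusion

Discounting models are usually regarded as approximations to one normative strategy. We have shown that a large family of them solve decision problems exactly. The shape of the discounting function reflects what the observer knows about the hazard. In the drift-diffusion setting, a constant hazard gives the hyperbolic sine, and switches with unrestricted timing give reflecting bounds.

The least informative environment could also be used in experiments. Its switches depend only on the stimulus history and the current state, so trials can be generated in advance. One can therefore build a task in which any accumulator satisfying the condition in Theorem 3(ii) is the long-run ideal observer, and ask whether subjects adjust the shape of their discounting.

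Our results have three main limits. They concern two alternatives, as both Eq. (2) and the form of Blackwell's theorem we use are specific to that case. Exact optimality requires that the hazard be allowed to depend on past evidence. If this dependence is excluded, Eq. (10) determines the discrete-time minimax error only within a factor of two. Finally, the continuous-time characterization assumes drift-diffusion evidence, a bounded regular hazard and a long-run criterion.

## Appendix A. Proof of Theorem 1

**Constructing the environment.** In $\mathcal E^*$ the observations have their nominal laws. Suppose it has been constructed through step $n$, with true LLR $y=y_n$. Let $Q_\pm$ be the conditional laws of $y$, with expectations $\mathrm E_\pm$. Put $Q=(Q_++Q_-)/2$ and $Z=\tanh(y/2)$, so that $dQ_\pm=(1\pm Z)\,dQ$.

Call $\eta_\pm(y)\in[0,1]$ admissible if $\eta_s$ is dominated by $G_n$ under $Q_s$. With hazard $\eta_{x_n}(y)$, the posterior mean of $x_{n+1}$ is
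$$\zeta=Z-(1+Z)\eta_++(1-Z)\eta_-.$$
The admissible pairs form a nonempty, closed, bounded, convex subset of $L^2(Q)^2$. We may therefore choose a pair minimizing $\int\zeta^2\,dQ$, and $\zeta$ is unique by strict convexity. The first-order conditions say that $\eta_+$ maximizes $\mathrm E_+[\zeta\eta]$ and $\eta_-$ minimizes $\mathrm E_-[\zeta\eta]$ over admissible $\eta$.

For any $\eta$ admissible in state $+$,
$$\mathrm E_+[\zeta\eta]=\bar h_n-\int_{-1}^1\mathrm E_+[\eta\,\mathbf 1\{\zeta\le z\}]\,dz.$$
By Eq. (3), the integrand is at least $\Psi_n(Q_+(\zeta\le z))$. One admissible function attains all these bounds. To obtain it, take a uniform variable $V$ such that $\{\zeta\le z\}=\{V\le Q_+(\zeta\le z)\}$ almost surely, randomizing at atoms. Then $\mathrm E_+[G_n^{-1}(V)\mid y]$ attains the bounds and is admissible by Jensen's inequality.

The maximizer must therefore attain the bound for almost every $z$, and for every $z\in[-1,1)$ by right continuity. The same argument applies in state $-$. Hence
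$$\mathrm E_+[\eta_+\mathbf 1\{\zeta\le z\}]=\Psi_n(Q_+(\zeta\le z)),\qquad\mathrm E_-[\eta_-\mathbf 1\{\zeta>z\}]=\Psi_n(Q_-(\zeta>z)).\tag{16}$$

On $\{\zeta=1\}$ we must have $\eta_-=1$. Letting $z\uparrow1$ and using $\Psi_n(a)\le\bar h_na$ shows that this set is null. The same holds for $\{\zeta=-1\}$. Define $\psi_n=2\operatorname{artanh}\zeta$ and give $\mathcal E^*$ the hazard $\eta_{x_n}(y_n)$. By Bayes' rule, Eq. (5) is its LLR at step $n+1$. This proves the second inequality in Eq. (6).

**Computing its risk.** Let $R_n$ be the risk function in $\mathcal E^*$ at step $n$. The optimal guesses of $x_{n+1}$ from $\xi_1,\dots,\xi_n$ are threshold rules in $\zeta$. By Eqs. (2) and (3), every guess has error at most the expression in braces in Eq. (4). By Eq. (16), threshold rules attain equality. The risk function for $x_{n+1}$ is thus $\mathcal S_nR_n$.

The next observation is conditionally independent of the earlier ones. Conditioning on it first gives $R_{n+1}=\mathcal P_{n+1}\mathcal S_nR_n$.

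**Comparing environments.** We claim that every $\mathcal E\in\mathcal C$ has risk function at most $R_n$ at step $n$. For $n=1$ this follows from (E).

Assume the claim at step $n$. By Blackwell's theorem, an observer in $\mathcal E$ can produce a variable $\hat y$ with laws $Q_\pm$ given $x_n=\pm$. The response determined by $\psi_n(\hat y)>u$ has the same errors for $x_n$ as the corresponding threshold rule in $\mathcal E^*$. By Eqs. (2), (3) and (16), its errors for $x_{n+1}$ are no larger than those of that rule. The risk function for $x_{n+1}$ in $\mathcal E$ is therefore at most $\mathcal S_nR_n$.

Applying Blackwell's theorem again, the observer can produce from $\xi_1,\dots,\xi_n$ a variable $\hat z$ whose laws given $x_{n+1}$ are those of $\psi_n(y_n)$ in $\mathcal E^*$. By (E), the response determined by $\hat z+\lambda_{n+1}>u$ has error at most $R_{n+1}(\theta)$. This proves the claim.

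**Obtaining one observer for all environments.** The responses just constructed depend on $\mathcal E$. To remove this dependence, let $\mathcal E_\varepsilon$ use a hidden initial coin toss to run $\mathcal E$ with probability $\varepsilon$ and $\mathcal E^*$ otherwise. Both (H) and (E) are preserved, so $\mathcal E_\varepsilon\in\mathcal C$.

The law of $(\xi_1,\dots,\xi_n)$ in $\mathcal E$ is absolutely continuous with respect to its law $P^*$ in $\mathcal E^*$. Let $q_s$ and $q_s^*$ be the two conditional densities given $x_n=s$, and put $q_s^\varepsilon=(1-\varepsilon)q_s^*+\varepsilon q_s$. The claim gives
$$\int\min\big(\theta q_+^\varepsilon,\,(1-\theta)q_-^\varepsilon\big)\,dP^*\le R_n(\theta),$$
with equality at $\varepsilon=0$.

If $P^*(y_n=u)=0$, dominated convergence shows that the right derivative of the integral at 0 is $e_\theta(d^*,\mathcal E)-R_n(\theta)$. This derivative must be nonpositive, which is the first inequality in Eq. (6). For the remaining values of $u$, approach $u$ from above through non-atoms and use the continuity of the concave function $R_n$.

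Finally, a minimax response must be Bayes optimal in $\mathcal E^*$. It therefore agrees with $d^*$ away from ties. ∎

## Appendix B. Proof of Theorem 2

**The sequential test.** Write $h=\bar h_n$. For the Bernoulli distribution, $\Psi(a)=\max(0,a-1+h)$. The expression in Eq. (4) is then the minimum of the four expressions
$$\theta\alpha_++(1-\theta)\alpha_-+h,\qquad1-(1-\theta)(\alpha_+-\alpha_-),\qquad1-\theta(\alpha_--\alpha_+),$$
$$1-h+(1-\theta)(1-\alpha_+)+\theta(1-\alpha_-).$$
The first three have minima $R+h$, $\theta$ and $1-\theta$ over $\mathcal A(R)$. The fourth is at least $1/2\ge g$. This proves Eq. (8). Eq. (7) is then the backward induction for Eq. (9).

**The bounds.** For $a\le0\le b$, consider the hazards
$$\eta_+(y)=\frac{(1-e^{b-y})_+}{1+e^b},\qquad\eta_-(y)=\frac{(1-e^{y-a})_+}{1+e^{-a}}.$$
They turn the LLR into $\min(b,\max(a,y))$, as in the least favorable pair of Huber (1965). Their means under $Q_+$ and $Q_-$ have a common value $c$ at $a=b=0$, and decrease continuously to 0 as the bounds recede.

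If $h\le c$, choose $a$ and $b$ so that both means equal $h$. Then $\eta_+$ is supported where $\zeta$ is largest, and $\eta_-$ where it is smallest. The first-order conditions of Appendix A hold, and they suffice by convexity. If $h>c$, mix the hazards for $a=b=0$ with the constant hazard $1/2$ to obtain mean $h$. This gives $\zeta=0$, which corresponds to $a=b=0$.

**The factor two.** The first two inequalities in Eq. (10) follow from inclusion of the classes.

Let $\mathcal S^M$ denote Eq. (4) with $\Psi(a)=ha$. For $\theta\notin(h,1-h)$ we have $\mathcal S^MR(\theta)=g(\theta)$. Otherwise,
$$\mathcal S^MR(\theta)=h+(1-2h)R(\tilde\theta),\qquad\tilde\theta=\frac{\theta-h}{1-2h}.$$
A likelihood ratio test has $\alpha_++\alpha_-\le1$. Using the optimal test for $\tilde\theta$ at the weight $\theta$ shows that every risk function $R'$ satisfies
$$R'(\theta)\le h+(1-2h)R'(\tilde\theta).$$
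Consequently, $R\ge R'/2$ implies $\mathcal S^MR\ge\frac12\min(g,R'+h)$. The operators $\mathcal P_n$ are linear and preserve order, so $R_n^M\ge R_n^W/2$ follows by induction.

For sharpness, let each observation be blank with probability $1-2h$, and otherwise show the state with error probability $\varepsilon$. As $\varepsilon\to0$, $\mathcal PR\to(1-2h)R$ uniformly over risk functions. In this limit $R_n^W=(1-2h)g$, while $r_n=R_n^M(1/2)$ satisfies
$$r_{n+1}=(1-2h)\big(h+(1-2h)r_n\big).$$
Thus $r_n\to(1-2h)/(4(1-h))$. The ratio of the two errors tends to $2(1-h)$, which approaches 2 as $h\to0$. ∎

## Appendix C. Solving the stationary equation

For any solution of Eq. (12), differentiating the definition of $\Phi$ gives
$$m\Phi'=f\Phi,\qquad mA''-(f+m)A'+\Phi=0\quad\text{a.e.}\tag{17}$$
Since $\eta$ is nonnegative and nondecreasing, $f$ is odd and nonincreasing.

**From a hazard function to a class.** Let $\eta$ be bounded, nonnegative and nondecreasing on $(-\beta,\beta)$, and not identically zero if $\beta=\infty$. Define $f$ by the second formula in Eq. (13). Take $\Phi(y)\propto\exp(\int_0^yf/m)$, normalized so that $(1+e^y)\Phi/m$ is a probability density, and let $A$ be its distribution function.

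Let $G$ be the law of $\eta(y)$ under this density, and set $\nu=\Phi(\beta)$. Then $\eta=G^{-1}\circ A$ almost everywhere. The functions $\Phi$ and $h-\Psi(A(y))-\Psi(A(-y))$ have the same derivative and the same limit at $\beta$, so Eq. (12) holds. In particular, $\eta\equiv h$ and $\beta=\infty$ solve the Markov case.

**From a class to a hazard function.** Suppose now that $\nu>0$ or that $G$ is not a point mass. Then $h>2\Psi(1/2)$. Extend $\Psi$ to a Lipschitz function on $\mathbb R$, and for $y\ge0$ solve
$$mA'=(1+e^y)\Phi,\qquad mB'=-(1+e^{-y})\Phi,\qquad\Phi=h-\Psi(A)-\Psi(B),$$
with $A(0)=B(0)=\varepsilon\in[0,1/2]$. The zeros of $\Phi$ are equilibria, so $\Phi$ stays positive. Hence $A$ and $A+B$ increase strictly, and $B$ decreases strictly.

Consider the set of $\varepsilon$ for which $B<0$ and $A<1$ at some point, and the set for which $B>0$ and $A+B>1$ at some point. They are relatively open and disjoint. The first contains 0 and the second contains $1/2$, so some $\varepsilon$ lies in neither.

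For this $\varepsilon$, let $\beta$ be the first zero of $B$, or $\infty$ if there is none. On $[0,\beta)$ we have $A+B\le1$.

* If $\beta<\infty$, exclusion from the first set forces $A(\beta)=1$. Then $\nu=\Phi(\beta)>0$.
* If $\beta=\infty$, then $(A,B)$ has a limit $(a,b)$, and $\Phi\to0$ because $A$ is bounded. Thus $h=\Psi(a)+\Psi(b)\le(a+b)\Psi(1)$, which forces $\nu=0$ and $a+b=1$. Since $\Psi$ is then convex and not linear, equality requires $(a,b)=(1,0)$.

Setting $A(-y)=B(y)$ gives the required solution.

## Appendix D. Bounding the error in every environment

Fix an environment in $\mathcal C(G,\nu)$ and a time $T$. Both states have probability $1/2$ at all times. Let $\alpha_+(u)$ and $\alpha_-(u)$ be the averages over $[0,T]$ of
$$\mathrm P(y_t\le u\mid x_t=+)\quad\text{and}\quad\mathrm P(y_t>u\mid x_t=-).$$
Let $j_s(u)$ be $2/T$ times the expected number of switches out of state $s$ that occur while the response with threshold $u$ is wrong. By Eq. (3) and Jensen's inequality,
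$$j_\pm\ge\Psi(\alpha_\pm).\tag{18}$$

Apply Itô's formula to $\mathbf 1\{x_t=s\}\int_{y_t}^\infty k(u)\,du$ for $k\in C_c^\infty(-\beta,\beta)$. This gives the integrated CK equations, in the sense of distributions:
$$m\alpha_\pm''-(f\pm m)\alpha_\pm'+h-j_+-j_-=r_\pm,\qquad|r_\pm|\le1/T.\tag{19}$$
Here $Tr_\pm$ is the change in the corresponding error probability between times 0 and $T$. The derivatives $\alpha_\pm'$ are measures, so Eq. (19) shows that they are functions of locally bounded variation. It then shows that $\alpha_\pm''$ are locally bounded.

Define
$$\mathcal Dv=mv''+\big(m\tanh(u/2)-f(u)\big)v'-\big(\eta(u)+\eta(-u)\big)v.$$
We have $\theta'=-\theta(1-\theta)$ and $f=\eta(-u)/(1-\theta)-\eta(u)/\theta$. For any two functions $v_\pm$, differentiation therefore gives
$$\begin{aligned}\mathcal D\big[\theta v_++(1-\theta)v_-\big]={}&\theta\big[mv_+''-(f+m)v_+'\big]+(1-\theta)\big[mv_-''-(f-m)v_-'\big]\\&-\eta(u)v_+-\eta(-u)v_-.\end{aligned}$$

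Take $v_\pm=\alpha_\pm(u)-A(\pm u)$. Then $\Delta=\theta v_++(1-\theta)v_-$ is the excess of the average error over $R(\theta)$. Eqs. (17)–(19) yield
$$\mathcal D\Delta\ge-\frac1T+\sum_{s=\pm}\Big[\Psi(\alpha_s)-\Psi(A(su))-\eta(su)\big(\alpha_s-A(su)\big)\Big]\ge-\frac1T,$$
because $\eta(su)$ is a subgradient of $\Psi$ at $A(su)$. Also $\Delta\to0$ as $u\to\pm\beta$, since the belief spends zero time at a finite bound.

There is a bounded $C^2$ function $w\ge0$ with $\mathcal Dw\le-1$. To see this, note that the coefficient of $v'$ in $\mathcal D$ has the sign of $u$. If $\beta<\infty$, take $w=(\beta^2-u^2)/(2m)$. If $\beta=\infty$, choose $u_0>0$ with $\eta(u_0)>0$. Take an even function that is nonincreasing in $|u|$, is eventually constant, and has $mw''=-1$ on $[-u_0,u_0]$. Adding a large constant gives the inequality everywhere.

Now $v=\Delta-w/T$ satisfies $\mathcal Dv\ge0$. On any component of $\{v>0\}$, the function $v'\cosh^2(u/2)/\Phi$ is nondecreasing. Hence $v$ cannot exceed the larger of its two limits at the ends of that component. Both limits are nonpositive, so there is no such component.

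This proves Eq. (14) with $C=\sup w$. For $|u|\ge\beta$ the response is constant at almost all times, and its error is $R(\theta)$.

## Appendix E. Constructing the least informative diffusion environment

Give $y_0$ the density $A'(\pm y)$ when $x_0=\pm$, and let $y$ solve Eq. (11). Let the state switch out of $\pm$ according to the cumulative hazards
$$dH_\pm=\eta(\pm y)\,dt+\frac{dU_\pm}{1+e^\beta}.$$
The two terms produce the regular and irregular switches. By Eq. (13),
$$dy=d\Lambda-(1+e^y)\,dH_++(1+e^{-y})\,dH_-.$$

To construct this process, begin under a reference measure for which $\Lambda/\sqrt{2m}$ is a Wiener process. The path of $\Lambda$ and the value $y_0$ determine $y$ and $H_\pm$, and we generate $x$ with independent exponential clocks. Changing measure by
$$N_t=\exp\Big(\frac12\int_0^tx\,d\Lambda-\frac{mt}4\Big)$$
gives the drift in Eq. (11) and preserves the hazards.

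Under the reference measure, define
$$v_s(t)=e^{mt/4-sy_t/2}\,\mathrm E\big[N_t\mathbf 1\{x_t=s\}\mid y_0,\Lambda\big].$$
The weight $N_te^{mt/4-x_ty_t/2}$ has finite variation, and a switch out of $s$ multiplies it by $e^{sy}$. The forward equations for this weighted two-state chain are
$$dv_\pm=\frac{e^{\pm y}-1}2\,v_\pm\,dH_\pm+\Big(e^{\mp y}v_\mp-\frac{1+e^{\mp y}}2\,v_\pm\Big)dH_\mp.$$
Their right-hand sides agree when $v_+=v_-$, and $v_+(0)=v_-(0)$. By uniqueness, $v_+=v_-$ at all times. Thus $y_t$ is the true LLR given $y_0$ and the evidence.

In the filtration of $y_0$ and $\Lambda$, the belief is therefore a reflected diffusion with drift $m\tanh(y/2)+f(y)$. Its invariant density is proportional to $\cosh^2(y/2)\Phi(y)$, which is its initial density. It follows that $(x_t,y_t)$ is stationary, and the regular hazard $\eta(x_ty_t)$ has law $G$ in each state.

It remains to check the irregular rate. Eq. (19) holds here with $\alpha_\pm=A(\pm u)$, with $r_\pm=0$, and with the actual mean switching rate in place of $h$. For $|u|<\beta$, irregular switches occur only when the response is correct, so $j_\pm=\Psi(A(\pm u))$. Comparison with Eqs. (12) and (17) shows that the actual rate is $h$. The irregular rate is thus $\nu$.

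This environment belongs to $\mathcal C(G,\nu)$. Even an observer who is told $y_0$ has error at least $R(\theta)$ in it. This completes the proof of Theorem 3(i). ∎

## Appendix F. Identifying the minimax accumulators

If $\varphi$ satisfies the condition in Theorem 3(ii), take $\eta=\varphi$ on $(0,\beta)$ and $\eta=0$ elsewhere. Appendix C supplies a class, and Appendices D and E show that the accumulator is minimax for it.

Conversely, Eq. (13) gives $\varphi(y)=\eta(y)-e^{-y}\eta(-y)$, which has the stated properties. It therefore suffices to prove that an accumulator $(\tilde f,\tilde\beta)$ is not minimax if $\tilde\beta\ne\beta$, or if $\tilde f\ne f$ on a set of positive measure.

Let $\tilde y$ be its belief in the environment of Appendix E. Its excess error at time $t$ is at least
$$\mathrm E\big[|\tanh(y_t/2)|\,\mathbf 1\{y_t\tilde y_t<0\}\big].\tag{20}$$

From any initial pair, some continuous input produces strictly opposite signs before time 1. Indeed, a sufficiently fast monotone input acts as a shift followed by clipping, up to an arbitrarily small error. If the beliefs differ and do not already have opposite signs, shift them until just one has crossed zero. If they are equal, first separate them. This can be done by pushing beyond the smaller bound, or by waiting briefly at a common continuity point where $f\ne\tilde f$.

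Fix $0<c<\beta$ and $L>c$. By continuity and compactness, there are $\varepsilon>0$ and finitely many nonempty open sets of inputs with the following property. For every initial pair with $|y|\le c$ and $|\tilde y|\le L$, all inputs in one of the sets give
$$\int_0^1|\tanh(y_t/2)|\,\mathbf 1\{y_t\tilde y_t<0\}\,dt\ge\varepsilon.$$
For $\tilde y=\pm L$, we can choose the sets so that this contribution comes from times at which $\tilde y_t$ has its initial sign. Since solutions preserve order, the same sets then serve for $|\tilde y|>L$.

The drift of $\Lambda$ is bounded by $m$. Girsanov's theorem and the Cauchy–Schwarz inequality therefore give each set a positive conditional probability, uniformly over the past. Moreover, $\mathrm P(|y_t|\le c)$ is a positive constant. The integral of Eq. (20) over every unit interval is thus bounded below by a positive constant, and $(\tilde f,\tilde\beta)$ is not minimax. ∎
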